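# Sharp Sample Complexity of Learning to Rank from Incomplete Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

Human preference data usually reveal only part of a ranking, and the revealed part depends on where the items stand in it. Migali et al. (2026) showed that, under complete consensus and positional censoring, the ordered top-$k$ of $n$ items can be identified with confidence $1-\delta$ from $O(c^{-1}\ln(n/(c\delta)))$ observations. Here $c$ is a rate built from pairwise win frequencies. Under the same assumptions, we give a polynomial-time learner, CORSAIR, with sample complexity at most
$$\frac{L+O\big(\sqrt{(K+\ln n)L}\big)}{J},\qquad L=\ln\frac{3n^2}{\delta}+\ln\ln\frac eJ.$$
The rate $J\ge c/2$ takes into account the context in which two items are compared, and $K$ is an effective number of contexts. Using a single context, we obtain the optimal worst-case order $c^{-1}(\ln(n/\delta)+\ln\ln(1/c))$, with the exact constant in front of $\ln(1/\delta)$. Using all contexts, $J$ can be of order $\sqrt c$, which is a quadratic improvement. For tiered feedback, which includes full rankings, top-$h$ lists and winners, we identify $J$ with a Jensen–Shannon divergence and prove that $1/J$ is the optimal constant on every instance. We also show that the term $\sqrt{KL}/J$ cannot be improved.

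## 1. Introduction

People seldom rank every alternative they are shown. They name a favorite, list a few good options, or sort the options into grades. The missing comparisons then depend on the latent ranking, and methods designed for randomly missing data can converge to the wrong order.

Migali et al. (2026) proposed a nonparametric framework for this situation. The latent ranking follows any full-support model with strict complete consensus, and an unknown random partial order on the positions selects the revealed comparisons. Their PIRATE algorithm counts the wins of each item over each other item. In terms of their bottleneck identification rate $c_k^*$, their main result (Theorem 4.2) bounds its sample complexity by
$$\frac{128}{c_k^*}\ln\frac{96n}{c_k^*\delta}.\tag{1}$$
They also prove a worst-case lower bound $(16c_k^*)^{-1}\ln(1/(4\delta))$ for $c_k^*\le 1/(6n^3)$. The two bounds differ by an unbounded logarithmic factor. Moreover, a worst-case lower bound does not say whether $c_k^*$ describes the difficulty of the instance at hand.

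**Research Goal.** We address the following question.

> *Which quantity determines the cost of learning the top-$k$ items on a given instance, and can an efficient learner attain it at a finite confidence level?*

**Summary of Contributions.**

- In Sections 4.1 and 4.2, we present CORSAIR and bound its sample complexity on every instance of the framework (Theorem 4.3). The bound improves the order of (1) in the worst case. On some instances CORSAIR needs about the square root of the number of samples needed by PIRATE.
- In Section 4.3, we give a lower bound for each individual instance. We also show that the worst-case order and the dependence on the number of contexts are optimal.
- In Section 5, we prove that CORSAIR attains the optimal constant as $\delta\to0$ for every ranking model in the framework under any tiered feedback, and we compute this constant.

Sections 2 and 3 recall the setting. Appendix A discusses related works and the origin of the techniques. Appendix B analyzes an instance on which win counts are inefficient. Appendices C and D contain the proofs.

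## 2. Preliminaries

### 2.1. Notation

We write $[n]=\{1,\dots,n\}$, $S_n$ for the permutations of $[n]$, and $\tau_{i,j}$ for the transposition of $i$ and $j$. We use $\mathrm{KL}$ for the Kullback–Leibler divergence and $\mathrm{kl}$ for its Bernoulli version. The Jensen–Shannon divergence is
$$\mathrm{JS}(P,Q)=\tfrac12\mathrm{KL}\big(P\,\|\,\tfrac{P+Q}2\big)+\tfrac12\mathrm{KL}\big(Q\,\|\,\tfrac{P+Q}2\big).$$
For $u\in[-1,1]$, let
$$\Phi(u)=\mathrm{kl}\Big(\frac{1+u}2,\frac12\Big)=\sum_{r\ge1}\frac{u^{2r}}{2r(2r-1)}.$$
This function is even and convex, and $\Phi(u)/u^2$ increases from $1/2$ to $\ln2$ on $(0,1]$. Constants hidden by $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are universal unless a subscript says otherwise.

### 2.2. Ranking Models

A ranking model is a distribution $\rho$ on $S_n$, where $\pi(l)$ is the position of label $l$.

**Definition 2.1** (Complete Consensus, after Critchlow et al., 1991). The model $\rho$ has *weak complete consensus* if $\rho(\pi)\ge\rho(\pi\circ\tau_{l,m})$ whenever $l<m$ and $\pi(l)<\pi(m)$. It has *strict complete consensus* if all these inequalities are strict.

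The strict property holds for Plackett–Luce models with strictly decreasing weights. It also holds for the Mallows model $\rho(\pi)\propto\phi^{\mathrm{inv}(\pi)}$, where $\phi\in(0,1)$ and $\mathrm{inv}$ counts inversions.

## 3. Problem Formulation

We use the model and learning objective of Migali et al. (2026).

### 3.1. Positional Censoring

A *mechanism* is a nonempty strict partial order $\prec_{\rm pos}$ on $[n]$ such that $r\prec_{\rm pos}s$ implies $r<s$. The items are the elements of $[n]$, and an unknown bijection $\ell^*$ assigns their labels. A ranking $\pi$ and a mechanism produce an observed partial order $o$. In it, item $i$ precedes item $j$ exactly when $\pi(\ell^*(i))\prec_{\rm pos}\pi(\ell^*(j))$.

### 3.2. Setting

An instance $\xi=(\rho,\psi,\ell^*,k)$ has $n\ge2$ items, a ranking model $\rho$, a distribution $\psi$ on mechanisms, and a target size $k\in[n]$. Each round draws a ranking from $\rho$ and a mechanism from $\psi$, all draws being independent. We denote the law of one observation by $P$. The *consensus order* lists the items by increasing label, and the *answer* is the ordered list of its first $k$ items.

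The class $\mathcal E$ consists of the instances in which $\rho$ has full support and strict complete consensus. A learner knows neither $\rho$, $\psi$ nor $\ell^*$. It reads observations until a stopping time $T$ and returns a list. It is *$\delta$-correct* if, on every $\xi\in\mathcal E$, it stops almost surely and errs with probability less than $\delta$. Its *sample complexity* is $S^{(\delta)}_\xi=\mathbb E_\xi[T]$.

For a permutation $\tau$ of the items, $\tau o$, $\tau P$ and $\tau\xi$ denote the observation, law and instance obtained by renaming the items. When analyzing a single instance, we name the items so that its consensus order is $1,\dots,n$.

Let $p_{l,m}$ be the probability that $l$ precedes $m$ in an observation, and put
$$f_{l,m}=p_{l,m}+p_{m,l},\qquad c_{l,m}=(p_{l,m}-p_{m,l})^2/f_{l,m}.$$
For an array $a=(a_{l,m})_{l<m}$, define its *bottleneck* by
$$\mathrm B_k(a)=\min\Big\{\min_{l<k}a_{l,l+1},\ \min_{m>k}\ \max_{k\le l<m}a_{l,m}\Big\},$$
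where an empty minimum is $+\infty$. The rate in (1) is $c_k^*=\mathrm B_k(c)$.

## 4. The CORSAIR Algorithm: $\delta$-Correctness and Optimality in the General Setting

This section presents COntextual Ranking through Signed Aggregation of Incomplete Rankings (CORSAIR), followed by its upper bound and the lower bounds. The proofs are in Appendix C.

### 4.1. Algorithm

Like PIRATE, CORSAIR builds a graph of certified preferences and completes it by transitivity. The difference lies in the test that certifies an edge.

Fix items $i\ne j$. An observation $o$ in which they are comparable has *sign* $+1$ if $i$ precedes $j$, and $-1$ otherwise. We assign it a *context* by one of two rules:

- The *pooled* rule ($q=0$) gives all such observations the same context.
- The *fine* rule ($q=1$) uses the unordered pair $\{o,\tau_{i,j}o\}$. This is the observation with the names of $i$ and $j$ masked.

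Complete consensus forces the mean sign to point toward the better item in every context (Lemma C.1). Its size can vary greatly between contexts, so pooling can lose information.

After $t$ rounds, let $N_y$ be the number of observations with context $y$, and let $\hat\mu_y$ be their average sign. Define
$$G^q_{i,j}=\sum_{y:N_y>0}\operatorname{sgn}(\hat\mu_y)\,N_y\Phi(\hat\mu_y),\qquad \hat K^q_{i,j}=|\{y:N_y>0\}|.$$
Because of the factor $\operatorname{sgn}(\hat\mu_y)$, uninformative contexts cancel, and their total contribution has order $\hat K^{1/2}$. Yet the mean of each summand remains at least that of the log-likelihood ratio one would use if the instance were known (Lemma C.2).

For real $t\ge1$, set
$$L(t)=\ln(3n^2/\delta)+\ln\ln(et),\qquad \beta(t)=L(t)+3\ln L(t).$$
The *checkpoints* are $t_1=1$ and $t_{r+1}=\lceil t_r(1+1/L(t_r))\rceil$.

---

**Algorithm 1** CORSAIR.

**Input:** $k$, $\delta\in(0,1]$, and the first $t$ observations.

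1. If $t$ is not a checkpoint, request another observation.
2. Let $E$ contain each pair $(i,j)$ for which some $q\in\{0,1\}$ satisfies
$$G^q_{i,j}\ge\beta(t)+\sqrt{8\hat K^q_{i,j}\,\beta(t)}.$$
3. If $([n],E)$ has a directed cycle, **return** any $k$ distinct items.
4. Compute a topological order $(i_1,\dots,i_n)$.
5. If, for every $l\le k$, all of $i_{l+1},\dots,i_n$ are reachable from $i_l$, **return** $(i_1,\dots,i_k)$.
6. Otherwise, request another observation.

---

Only contexts that have occurred are stored, so the running time is polynomial in $n$ and $t$.

**Theorem 4.1** ($\delta$-Correctness of CORSAIR). *On each $\xi\in\mathcal E$, CORSAIR stops almost surely and errs with probability less than $\delta/3$.*

### 4.2. Sample Complexity Upper Bound

For a pair $l<m$ and a rule $q$, let $w_y$ be the probability of context $y$, and let $\mu_y$ be the mean sign given $y$. Define
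$$J^q_{l,m}=\sum_yw_y\Phi(\mu_y),\qquad J^q_k=\mathrm B_k(J^q),\qquad K^q(t)=\max_{l<m}\sum_y\min\{1,tw_y\}.$$
The effective number of contexts $K^q(t)$ exceeds neither $t$ nor the number of possible contexts. In particular, $K^0(t)\le1$.

**Proposition 4.2** (Comparison of Rates). *Every $\xi\in\mathcal E$ satisfies*
$$0<c_k^*/2\le\Phi\big(\sqrt{c_k^*}\big)\le J_k^0\le J_k^1\le\sqrt{c_k^*}\,\ln2.$$

The following is our main result.

**Theorem 4.3** (Sample Complexity Upper Bound). *There is a universal constant $C$ with the following property. Let $\xi\in\mathcal E$, $\delta\in(0,1]$ and $q\in\{0,1\}$. Put*
$$J=J_k^q,\qquad L=\ln\frac{3n^2}\delta+\ln\ln\frac eJ,\qquad K=K^q(L/J^2).$$
*Then*
$$S_\xi^{(\delta)}(\mathrm{CORSAIR})\le\frac{L+C\sqrt{(K+\ln n)L}}{J}.$$

Taking $q=0$ and applying Proposition 4.2 gives a direct replacement for (1).

**Corollary 4.4** (Upper Bound in Terms of the Identification Rate). *Let $L_c=\ln(3n^2/\delta)+\ln\ln(2e/c_k^*)$. Every $\xi\in\mathcal E$ satisfies*
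$$S_\xi^{(\delta)}(\mathrm{CORSAIR})\le\frac{L_c+O(\sqrt{L_c\ln n})}{\Phi(\sqrt{c_k^*})}=O\Big(\frac{\ln(n/\delta)+\ln\ln(e/c_k^*)}{c_k^*}\Big).$$

Thus $\ln(1/c_k^*)$ becomes $\ln\ln(1/c_k^*)$, and the leading constant $128$ becomes at most $2$. With $q=1$, the gain can be polynomial.

**Example 1.** Let $n=3$, $k=1$ and $\varepsilon\in(0,1/4]$, and suppose that full rankings are observed. Give the six orders, listed from best to worst, probabilities proportional to these weights:

| 123 | 213 | 132 | 231 | 312 | 321 |
|:-:|:-:|:-:|:-:|:-:|:-:|
| $1+\varepsilon$ | $1$ | $4\varepsilon$ | $2\varepsilon$ | $2\varepsilon$ | $\varepsilon$ |

Most users put item 3 last and are almost indifferent between items 1 and 2. The remaining users clearly prefer item 1. Appendix B shows that
$$S_\xi^{(\delta)}(\mathrm{PIRATE})\ge\frac{\ln(9/\delta)}{250\,\varepsilon^2},\qquad S_\xi^{(\delta)}(\mathrm{CORSAIR})=O\Big(\frac{\ln(9/\delta)+\ln\ln(e/\varepsilon)}{\varepsilon}\Big).$$

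### 4.3. Sample Complexity Lower Bounds

Our first lower bound applies to each instance separately. Define the *swap divergence*
$$D_k=\min_{l\le\min\{k,n-1\}}\mathrm{JS}(P,\tau_{l,l+1}P).$$

**Theorem 4.5** (Instance-Wise Lower Bound). *Let $\delta<1/2$. Every $\delta$-correct learner and every $\xi\in\mathcal E$ satisfy*
$$S_\xi^{(\delta)}\ge\mathrm{kl}(1-\delta,\delta)/D_k.$$

Next, fix $n$, $k$ and a learner. Let $R(c)$ be the supremum of its sample complexity over the instances of $\mathcal E$ with $c_k^*=c$.

**Theorem 4.6** (Worst-Case Lower Bounds). *Let $n\ge2$, $k\in[n]$ and $\delta\le1/10$. Every $\delta$-correct learner satisfies:*

(a) $R(c)\ge\mathrm{kl}(1-\delta,\delta)/\Phi(\sqrt c)$ *for all* $c\in(0,1/10]$;

(b) $R(c)\ge\ln(n/\delta)/(12c)$ *for all* $c\in(0,1/10]$;

(c) $\limsup_{c\to0}\,cR(c)/\ln\ln(1/c)\ge2(1-2\delta)$.

Hence both terms in the order given by Corollary 4.4 are necessary, the iterated logarithm along a sequence $c\to0$. The coefficient of $\ln(1/\delta)$ is exact, and that of $\ln\ln(1/c)$ is exact up to the factor $1-2\delta$.

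Finally, the cost of adapting to many contexts is unavoidable.

**Theorem 4.7** (Cost of the Contexts). *Let $b\ge1$ and $a\ge3b$ be integers, and put $n=2a+2$ and $d=\binom ab$. Let $e^{-d}\le\delta\le1/10$ and $\mu\in(0,1]$. For every $\delta$-correct learner, there is a full-ranking instance in $\mathcal E$ with $k=1$ for which, in the notation of Theorem 4.3 with $q=1$,*
$$K\le5d,\qquad J=\Theta\Big(\mu^2\sqrt{\ln(1/\delta)/d}\Big),\qquad S_\xi^{(\delta)}\ge\frac{\sqrt{d\ln(1/\delta)}}{100\,J}.$$

This matches Theorem 4.3 up to a constant whenever $L=O(\ln(1/\delta))$, for example when $\mu=1$ and $\delta\le1/n$. Choosing $a=3b$ gives $d=2^{\Omega(n)}$. Therefore no learner admits a bound $\mathrm{poly}(n,L)/J^1_k$ on all instances.

## 5. Instance Optimality of the CORSAIR Algorithm in Restricted Settings

Call a mechanism *tiered* if it cuts the positions into consecutive blocks and compares exactly those positions that lie in different blocks. An instance is tiered if $\psi$ is supported on such mechanisms. Examples are full rankings, top-$h$ lists of fixed or random length, winners, and grades whose cut positions are independent of the latent ranking.

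Migali et al. (2026, Section 5) obtain the optimal order, up to logarithms, for Plackett–Luce models with bounded weight ratios under full, top-$h$ and winner feedback. The next theorem gives the exact constant for every ranking model of the framework. Optimality is among learners that are $\delta$-correct on $\mathcal E$.

**Theorem 5.1** (Exact Sample Complexity under Tiered Feedback). *Every tiered $\xi\in\mathcal E$ satisfies $J_k^1=D_k$. Consequently, as $\delta\to0$,*
$$S_\xi^{(\delta)}(\mathrm{CORSAIR})=\frac{\ln(1/\delta)}{D_k}+O_\xi\big(\sqrt{\ln(1/\delta)}\big),$$
*and every $\delta$-correct learner has $\liminf_{\delta\to0}S_\xi^{(\delta)}/\ln(1/\delta)\ge1/D_k$.*

Theorem 4.3 also says when this limit becomes accurate. The ratio between the upper and lower bounds tends to one as soon as $\ln(1/\delta)$ is large compared with $K+\ln n+\ln\ln(e/D_k)$.

*Table 1.* Closed forms of the divergences that define $D_k$. Here $v_l$ is the probability that item $l$ is ranked first.

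| Ranking model | Feedback | $\mathrm{JS}(P,\tau_{l,l+1}P)$ |
|---|---|---|
| Any | Full ranking | $\mathrm{JS}\big(\rho,\rho(\cdot\circ\tau_{l,l+1})\big)$ |
| Any | Winner | $(v_l+v_{l+1})\,\Phi\big(\frac{v_l-v_{l+1}}{v_l+v_{l+1}}\big)$ |
| Mallows | Any tiered | $f_{l,l+1}\,\Phi\big(\frac{1-\phi}{1+\phi}\big)$ |

The last row holds because exchanging two consecutive labels changes the number of inversions by exactly one.

## 6. Conclusions

We determined the worst-case sample complexity of top-$k$ learning under positional censoring, and showed that pairwise win counts can be quadratically suboptimal on individual instances. A signed sum of likelihood-ratio statistics attains a finer rate, at a cost that grows with the square root of the number of contexts. For tiered feedback this rate is exactly optimal. For other mechanisms, our results place the optimal constant of an instance between $1/D_k$ and $1/J_k^1$, and we do not have a closed form for it.

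# A. Related Works

**Incomplete Rankings.** The closest work is Migali et al. (2026). The model, the graph of certified preferences and the bottleneck $\mathrm B_k$ are theirs. Their model extends the rank-dependent coarsening of Fahandar et al. (2017). Sample complexity bounds for narrower families concern Plackett–Luce models (Saha & Gopalan, 2019), Mallows models (Fotakis et al., 2021) and log-concave random utility models (Alovisetti et al., 2026). Goldberger & Rudi (2026) obtain exact asymptotic constants for actively chosen pairs under a parametric utility model. Winner feedback with $k=1$ is mode estimation, for which the constant in Table 1 was attained by Jain et al. (2022).

**Asymptotically Optimal Identification.** On a finite alphabet, the optimal coefficient of $\ln(1/\delta)$ is the inverse of the infimum of the divergences to instances with a different answer (Garivier & Kaufmann, 2016; Degenne & Serré, 2026). The existence of some asymptotically optimal learner is therefore known. In our problem, the infimum ranges over all consensus orders, ranking models and censoring laws. We evaluate it for tiered instances and attain it in polynomial time, with a finite-sample bound.

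**Sequential Tests with Many Cells.** Averaging a law over a symmetry is a standard way to construct a least favorable null (Koning, 2023). Ramdas (2026, Theorem 6.1) obtains in this way a Jensen–Shannon rate for testing the exchangeability of a pair. The usual mixture bounds pay an overhead at least linear in the number of cells (Kaufmann & Koolen, 2021; Ramdas, 2026, Theorem 4.1). The order $\sqrt{K\ln(1/\delta)}+\ln(1/\delta)$ is familiar from fixed-sample distribution testing (Diakonikolas et al., 2018). Theorem 4.3 combines this order with the exact leading constant, for a test of direction. Our signed sum is a relative of the logit rule for combining one-sided $p$-values (Mudholkar & George, 1979).

**Other Techniques.** Nearly geometric checkpoints are a standard route to iterated logarithms (see Jamieson et al., 2014). Theorem 4.6(c) transfers the lower bound of Farrell (1964) to rankings, and we include a proof for completeness. Disjoint adjacent pairs appear in the lower bound of Fotakis et al. (2021). Theorem 4.7 uses the second-moment method for sparse signals (see Baraud, 2002). The rearrangement in Theorem 5.1 follows the idea of the composition theorem of Hollander et al. (1977).

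# B. A Failure Case of Pooled Comparisons

We verify Example 1. The weights strictly decrease with the number of inversions, so the instance is in $\mathcal E$. Their sum is $Z=2+10\varepsilon\le9/2$.

Each pair of items has three fine contexts, so $K\le3$. For the pair $(1,2)$, the contexts $\{132,231\}$ and $\{312,321\}$ both have mean sign $1/3$, and their total probability is $9\varepsilon/Z$. By Theorem 5.1 and Equation (4) in its proof,
$$J_1^1=J^1_{1,2}\ge\frac{9\varepsilon}{Z}\cdot\frac1{18}\ge\frac\varepsilon9.$$
Theorem 4.3 gives the bound for CORSAIR.

PIRATE includes the edge $(1,2)$ at time $t$ only if the empirical win frequency exceeds $1/2+b_t$, where $b_t=\sqrt{\ln(9t/\delta)/t}$. The true frequency is $1/2+2\varepsilon/Z\le1/2+\varepsilon$. Let $u=\ln(9/\delta)/(100\varepsilon^2)$. For $t\le u$ we have $\varepsilon\le b_t/10$. By Hoeffding's inequality, the edge appears by time $u$ with probability at most
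$$\sum_{t\ge1}e^{-2t(0.9b_t)^2}\le\sum_{t\ge1}(9t)^{-3/2}<0.1.$$
With probability at least $1-\delta/2\ge1/2$, PIRATE never includes a wrong edge (Migali et al., 2026, proof of Lemma E.4). On that event it cannot stop without the edge $(1,2)$. Its sample complexity is therefore at least $0.4u$, as claimed.

# C. Analysis of the $\delta$-Correctness and Optimality of the CORSAIR Algorithm

A *weak instance* is one whose ranking model has weak complete consensus, with no condition on its support.

## C.1. $\delta$-Correctness and Sample Complexity Upper Bound

### C.1.1. Concentrations

**Lemma C.1** (Swap Monotonicity). *In a weak instance, suppose that $i$ precedes $j$ both in the consensus order and in $o$. Then $P(o)\ge P(\tau_{i,j}o)$. If $\xi\in\mathcal E$ and $l<m$, then $f_{l,m}>0$, and $\mu_y\in(0,1)$ for every context of positive probability.*

*Proof.* Fix a mechanism. Exchanging the positions of $i$ and $j$ is a bijection from the rankings that produce $o$ to those that produce $\tau_{i,j}o$. Every ranking that produces $o$ places $i$ before $j$, so the exchange cannot increase its probability. Summing over rankings and mechanisms proves the inequality.

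In $\mathcal E$, the exchange strictly decreases the probability and leaves it positive. This gives $\mu_y\in(0,1)$ for fine contexts, and hence for the pooled one. Finally, $f_{l,m}>0$ because mechanisms are nonempty and $\rho$ has full support. ∎

The next lemma is the key step. It compares the signed statistic with the log-likelihood ratio that uses the true mean.

**Lemma C.2** (A Single Context). *Let $X_1,\dots,X_N$ be independent signs with mean $\mu\in[0,1)$ and average $\hat\mu$. Put*
$$g=\operatorname{sgn}(\hat\mu)N\Phi(\hat\mu),\qquad\Lambda=\sum_{s=1}^N\ln(1+\mu X_s),\qquad U=g-\Lambda.$$
*Then $\mathbb E e^{-\lambda U}\le\exp\big(2\lambda^2/(1-\lambda)\big)$ for all $\lambda\in[0,1)$.*

*Proof.* We first show that $\mathbb EU\ge0$. For $v>0$ we have $\mathbb P[\hat\mu=v]\ge\mathbb P[\hat\mu=-v]$. Hence $\theta=\mathbb E\big[\operatorname{sgn}\hat\mu\,\big|\,|\hat\mu|\big]$ lies in $[0,1]$, and $\mathbb E[\theta|\hat\mu|]=\mu$. Convexity and $\Phi(0)=0$ give
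$$\mathbb Eg=N\,\mathbb E[\theta\,\Phi(|\hat\mu|)]\ge N\,\mathbb E\,\Phi(\theta|\hat\mu|)\ge N\Phi(\mu)=\mathbb E\Lambda.$$

We next bound $|U|$. Let
$$W=N\,\mathrm{kl}\Big(\frac{1+\hat\mu}2,\frac{1+\mu}2\Big)=N\Phi(\hat\mu)-\Lambda.$$
If $\hat\mu\ge0$, then $U=W$. If $\hat\mu<0$, negative signs outnumber positive ones, so $\Lambda\le0$. In that case $0\le N\Phi(\hat\mu)\le W$ and $U=W-2N\Phi(\hat\mu)$. In both cases $|U|\le W$.

The two-sided Chernoff bound gives $\mathbb P[W\ge v]\le2e^{-v}$, so $\mathbb E|U|^r\le2\,r!$. Expanding the exponential and using $\mathbb EU\ge0$,
$$\mathbb Ee^{-\lambda U}\le1+2\sum_{r\ge2}\lambda^r=1+\frac{2\lambda^2}{1-\lambda}.\qquad∎$$

Now fix $\xi\in\mathcal E$, a pair $l<m$, a rule $q$ and a deterministic time $t$. Write $G=G^q_{l,m}$ and $\hat K=\hat K^q_{l,m}$. Let $\Lambda=\sum_s\ln(1+\mu_{Y_s}X_s)$, where the sum runs over the rounds $s\le t$ that compare $l$ and $m$, and $Y_s$ and $X_s$ are the context and sign.

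**Lemma C.3** (Concentration). *Let $z>0$. Each of the following events has probability at most $e^{-z}$:*

(i) $G\le\Lambda-z-\sqrt{8\hat Kz}$;

(ii) $G\le-z-\sqrt{8\hat Kz}$;

(iii) $\Lambda\le tJ-2\sqrt{tJz}$, *for any fixed $J$ with $z/t\le J\le J^q_{l,m}$*;

(iv) $\hat K\ge2K^q(t)+z$.

*Proof.* (i) Condition on which rounds compare the pair and on their contexts. The event is empty if $\hat K=0$. Otherwise, $G-\Lambda$ is a sum of $\hat K$ independent variables covered by Lemma C.2. By Markov's inequality, the event
$$\Lambda-G\ge\frac z\lambda+\frac{2\hat K\lambda}{1-\lambda}$$
has conditional probability at most $e^{-z}$. The choice $\lambda=\sqrt z/(\sqrt z+\sqrt{2\hat K})$ makes the right-hand side equal to $z+\sqrt{8\hat Kz}$.

(ii) Under the same conditioning, $G$ is nondecreasing in each sign. It is therefore stochastically smallest when all means are zero. In that case $\Lambda=0$, and the argument for (i) applies.

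(iii) For $\lambda\in[0,1]$ and $r\ge1$,
$$\binom{1-\lambda}{2r}=-\frac{\lambda(1-\lambda)}{(2r)!}\prod_{v=1}^{2r-2}(v+\lambda)\le-\frac{\lambda(1-\lambda)}{2r(2r-1)}.$$
For a sign $X$ with mean $\mu\in[0,1)$, the binomial series then gives
$$\mathbb E(1+\mu X)^{-\lambda}=\frac{(1+\mu)^{1-\lambda}+(1-\mu)^{1-\lambda}}2\le1-\lambda(1-\lambda)\Phi(\mu).$$
Averaging over contexts and multiplying over rounds yields $\mathbb Ee^{-\lambda\Lambda}\le e^{-\lambda(1-\lambda)tJ}$. Apply Markov's inequality with $\lambda=\sqrt{z/(tJ)}$.

(iv) Let $h$ be the number of contexts with $tw_y\ge1$. Let $H$ be the number of rounds whose context has $tw_y<1$. Then $\hat K\le h+H$, the variable $H$ is binomial, and $h+\mathbb EH\le K^q(t)$. Thus $\mathbb Ee^{\hat K}\le e^{h+(e-1)\mathbb EH}\le e^{2K^q(t)}$, and Markov's inequality concludes. ∎

### C.1.2. Proof of Theorem 4.1

Let $l<m$. Since $G^q_{m,l}=-G^q_{l,m}$, Lemma C.3(ii) shows that rule $q$ produces the wrong edge $(m,l)$ at checkpoint $t_r$ with probability at most $e^{-\beta(t_r)}$. There are $n(n-1)$ choices of a pair and a rule. By Lemma D.1, the probability that a wrong edge ever appears is less than $\delta/3$.

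Without wrong edges, the graph is acyclic and every path follows the consensus order. Any returned list is then the answer. Almost sure termination follows from the finite bound on $\mathbb ET$ in Section C.1.4. ∎

### C.1.3. Proof of Proposition 4.2

Fix $l<m$, and write $f=f_{l,m}$ and $u=(p_{l,m}-p_{m,l})/f$. Both are positive by Lemma C.1. We have $c_{l,m}=fu^2$, $\sum_yw_y=f$ and $\sum_yw_y\mu_y=fu$.

Since $u\ge\sqrt{c_{l,m}}$ and $\Phi(u)/u^2$ is increasing,
$$J^0_{l,m}=f\Phi(u)\ge\Phi(\sqrt{c_{l,m}})\ge c_{l,m}/2.$$
Jensen's inequality gives $J^1_{l,m}\ge J^0_{l,m}$. The bound $\Phi(\mu_y)\le\mu_y\ln2$ gives $J^1_{l,m}\le fu\ln2\le\sqrt{c_{l,m}}\ln2$. Finally, $\mathrm B_k$ is monotone and commutes with increasing functions. ∎

### C.1.4. Proof of Theorem 4.3

Let $E^*$ contain the edges $(l,l+1)$ for $l<k$ and, for each $m>k$, an edge $(l,m)$ maximizing $J^q_{l,m}$ over $k\le l<m$. These $n-1$ edges all have $J^q_{l,m}\ge J$. Through them, each $l\le k$ reaches every $m>l$. CORSAIR therefore stops at any checkpoint where $E^*\subseteq E$: either there is a cycle, or the topological order starts with $1,\dots,k$ and passes the test in Line 5.

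The function $\big(\beta(t)+4\sqrt{K^q(t)\beta(t)}\big)/t$ is continuous, exceeds $J$ at $t=1$, and tends to zero. Choose $t_*$ at which it equals $J$. With $\beta_*=\beta(t_*)$ and $K_*=K^q(t_*)$, this reads
$$A:=t_*J=\beta_*+4\sqrt{K_*\beta_*}.\tag{2}$$
In particular, $t_*\ge1/J$ and $L=L(1/J)\le\beta_*\le A\le t_*$.

**Step 1: failure at a late checkpoint.** Consider a checkpoint $t=\sigma^2t_*$ with $\sigma>1$. Put $\zeta=(\sigma-1)/11$ and $z=\zeta^2\beta_*$, so that $z\le tJ$. We have $K^q(t)\le\sigma^2K_*$, and Lemma D.1 gives $\beta(t)\le\sigma\beta_*$.

Fix an edge of $E^*$. By parts (i), (iii) and (iv) of Lemma C.3, with probability at least $1-3e^{-z}$,
$$G\ge\sigma^2A-\Big(2\sigma\zeta\sqrt{A\beta_*}+z+\sqrt{8\hat Kz}\Big),\qquad\sqrt{8\hat K}\le4\sigma\sqrt{K_*}+3\zeta\sqrt{\beta_*}.$$
On this event, (2) implies
$$\beta(t)+\sqrt{8\hat K\beta(t)}\le\sigma^{3/2}A+3\sigma\zeta\beta_*,$$
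$$2\sigma\zeta\sqrt{A\beta_*}+z+\sqrt{8\hat Kz}\le2\sigma\zeta A+4\sigma\zeta\sqrt{K_*\beta_*}+4\zeta^2\beta_*.$$
Using $\sigma^{3/2}\le(\sigma^2+\sigma)/2$ and $\zeta\le\sigma/11$, the two right-hand sides add up to at most
$$A\big(\sigma^{3/2}+5\sigma\zeta+4\zeta^2\big)\le A\Big(\frac{\sigma^2+\sigma}2+\frac{11}2\sigma\zeta\Big)=\sigma^2A.$$
So the edge belongs to $E$. A union bound over $E^*$ gives
$$\mathbb P[T>t]\le3n\exp\Big(-\frac{\beta_*}{121}\big(\sqrt{t/t_*}-1\big)^2\Big).\tag{3}$$

**Step 2: the expectation.** Let $M$ be the supremum of $t_*$ and all checkpoints smaller than $T$. Put $V=\beta_*(\sqrt{M/t_*}-1)^2/121$. For $u>t_*$, the event $M\ge u$ implies that CORSAIR has not stopped at the first checkpoint at or after $u$. Hence (3) gives $\mathbb P[V\ge v]\le3ne^{-v}$ for $v>0$, and so $\mathbb EV\le\ln(3n)+1\le\ln(9n)$.

Now $M=t_*(1+11\sqrt{V/\beta_*})^2$ is concave in $V$. By Jensen's inequality and $\beta_*\ge L$,
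$$\mathbb EM\le t_*\Big(1+11\sqrt{\ln(9n)/L}\Big)^2.$$
The function $t/L(t)$ is increasing by Lemma D.1, so the checkpoint recursion gives $T\le M+M/L(M)+1\le M(1+2/L)$. Since $\ln n\le L$, we obtain
$$\mathbb ET\le t_*\Big(1+O\big(\sqrt{(\ln n)/L}\big)\Big).$$

**Step 3: the size of $t_*$.** From (2), $K_*\le t_*$ and $\beta_*\le t_*$, we get $t_*J\le5\sqrt{t_*\beta_*}$. That is, $t_*\le25\beta_*/J^2$. Lemma D.1 gives $\beta_*\le\sqrt{t_*J}\,\beta(1/J)\le3L\sqrt{t_*J}$. Together these imply $t_*\le(75L)^2/J^3$, and therefore
$$\ln(et_*)\le\big(3+2\ln(75L)\big)\ln(e/J).$$
It follows that $L(t_*)\le L+\ln(3+2\ln(75L))$, so $\beta_*=L+O(\ln L)$. In turn, $t_*=O(L/J^2)$, which gives $K_*=O(K)$. Substituting in (2),
$$t_*J\le L+O(\ln L)+O(\sqrt{KL}).$$
Combining this with Step 2, and using $\ln L\le\sqrt L$ and $\ln2\le\ln n\le L$, proves the theorem. ∎

## C.2. Sample Complexity Lower Bounds

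### C.2.1. Proof of Theorem 4.5

Fix $l\le\min\{k,n-1\}$. Write $\tau=\tau_{l,l+1}$ and define
$$\bar\rho(\pi)=\tfrac12\big(\rho(\pi)+\rho(\pi\circ\tau)\big).$$
We claim that $\bar\rho$ has weak complete consensus. Let $i<j$ and $\pi(i)<\pi(j)$. If $(i,j)=(l,l+1)$, the required inequality is an equality. Otherwise $\tau(i)<\tau(j)$, and $\pi\circ\tau$ places $\tau(i)$ before $\tau(j)$. Thus
$$\rho(\pi\circ\tau)\ge\rho(\pi\circ\tau\circ\tau_{\tau(i),\tau(j)})=\rho(\pi\circ\tau_{i,j}\circ\tau).$$
Adding $\rho(\pi)\ge\rho(\pi\circ\tau_{i,j})$ proves the claim.

Replacing $\rho$ by $\bar\rho$ gives a weak instance $\bar\xi$ with law $\bar P=(P+\tau P)/2$. The weak instance $\tau\bar\xi$ has the same law, and its answer differs from that of $\xi$ because $l\le k$. By Lemma D.3, the learner returns the answer of $\xi$ with probability at most $\delta$ under $\bar P$. Under $P$, it does so with probability at least $1-\delta$.

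Since $\bar P$ is invariant under $\tau$, we have $\mathrm{KL}(P\|\bar P)=\mathrm{JS}(P,\tau P)$. Apply Lemma D.2 and choose the minimizing $l$. ∎

### C.2.2. Proof of Theorem 4.6

We use families of weak instances with full-ranking feedback. Each is continuous in a parameter $\gamma\in(0,1/3)$ and has $c_k^*=\gamma^2$. After the perturbation of Lemma D.3, $c_k^*$ is jointly continuous in $(\gamma,\varepsilon)$. By the intermediate value theorem, the member with $\gamma=\sqrt c$ is a limit of instances of $\mathcal E$ with $c_k^*=c$. By lower semicontinuity (Lemma D.3), its sample complexity is at most $R(c)$. It thus suffices to prove the bounds for these weak instances, and we may assume that their sample complexities are finite.

**Part (a).** Start from the identity ranking and reverse items 1 and 2 with probability $(1-\gamma)/2$. This is a weak instance by Lemma D.4, and $c_k^*=\gamma^2$ for every $k$. Call its law $P_\gamma$.

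The law $P_0$ arises from two weak instances with different answers. Under $P_0$, the learner therefore returns $(1,\dots,k)$ with probability at most $\delta$, and $P_0[T<\infty]\le2\delta$. Since $\mathrm{KL}(P_\gamma\|P_0)=\Phi(\gamma)$, Lemma D.2 proves (a).

**Part (b).** Let $N=\max\{\lfloor k/2\rfloor,n-k\}$. Then $N\ge1$ and $n\le3N+1\le4N$. We construct a weak instance with law $Q$ and answer $(1,\dots,k)$, together with $N$ weak instances with laws $Q_j$. All $N+1$ answers will be distinct, and each $Q_j$ will have $c_k^*=\gamma^2$ and $\mathrm{KL}(Q_j\|Q)\le3\gamma^2$.

*Case $N=\lfloor k/2\rfloor$.* Under $Q$, reverse each pair $(2j-1,2j)$ with $j\le N$ independently, with probability $(1-\gamma)/2$. Lemma D.4 applies, and $c_k^*=\gamma^2$. Let $Q_j=\tau_{2j-1,2j}Q$. Then
$$\mathrm{KL}(Q_j\|Q)=\gamma\ln\frac{1+\gamma}{1-\gamma}\le\frac{2\gamma^2}{1-\gamma}\le3\gamma^2.$$

*Case $N=n-k$.* Under $Q$, items $1,\dots,k-1$ keep their positions, and the other $N+1$ items are in uniform order. Let $Y=1-2(\pi(k)-k)/N\in[-1,1]$. Under $Q$, it has mean zero and second moment $v=(N+2)/(3N)\ge1/3$. Define
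$$Q'=(1+\gamma Y/v)\,Q.$$
Correcting an inversion of a ranking in the support keeps it in the support and cannot move item $k$ to a later position. So $Q$ and $Q'$ have weak complete consensus.

Under $Q'$, the items $m>k$ are exchangeable, which gives $p_{k,m}-p_{m,k}=\mathbb E_{Q'}Y=\gamma$ and $c_k^*=\gamma^2$. Bounding KL by the $\chi^2$-divergence gives $\mathrm{KL}(Q'\|Q)\le\gamma^2/v\le3\gamma^2$. Take $Q_j=\tau_{k,k+j}Q'$ for $j\in[N]$.

In either case, Lemma D.3 provides an index $j$ whose answer is returned with probability at most $\delta/N$ under $Q$. Lemma D.2 then gives
$$3\gamma^2\,\mathbb E_{Q_j}T\ge(1-\delta)\ln\frac n{4\delta}-\ln2\ge\frac14\ln\frac n\delta,$$
where the last step uses $\delta\le1/10$ and $n/\delta\ge20$.

**Part (c).** Use the family of part (a). For large $r$, choose $\gamma_r$ with $\Phi(\gamma_r)=(r!)^{-2}$, and put $s_r=\Phi(\gamma_r)\,\mathbb E_{P_{\gamma_r}}T$. The events
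$$\mathcal A_r=\{(r!)^2/r<T\le r\,(r!)^2\}$$
are disjoint, so $P_0[\mathcal A_r]\le1/r$ for infinitely many $r$.

Consider such an $r$, and suppose that $s_r\le\ln r$. Markov's and Pinsker's inequalities give, respectively,
$$P_{\gamma_r}[T>r(r!)^2]\le\frac{\ln r}r,\qquad P_{\gamma_r}[T\le(r!)^2/r]\le2\delta+\frac1{\sqrt{2r}}.$$
Hence $P_{\gamma_r}[\mathcal A_r]\ge1-2\delta-o(1)$, and Lemma D.2 yields $s_r\ge(1-2\delta-o(1))\ln r$. This conclusion also holds if $s_r>\ln r$. Since $\Phi(\gamma_r)\sim\gamma_r^2/2$ and $\ln\ln(1/\gamma_r^2)\sim\ln r$, part (c) follows. ∎

### C.2.3. Proof of Theorem 4.7

**Construction.** Group the items into the $a+1$ pairs $(1,2),(3,4),\dots$, and consider the rankings obtained by reversing some of them. Encode such a ranking by $(x,y)$. Here $x=-1$ if the first pair is reversed and $x=1$ otherwise, and $y\subseteq[a]$ is the set of other reversed pairs.

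Let $s=\lceil\sqrt{d\ln(1/\delta)}\rceil\le d$. For a family $B$ of $b$-element subsets of $[a]$, define
$$P_B(x,y)=\frac1Z\begin{cases}2,&|y|<b,\\1+x\mu\,\mathbb I[y\in B],&|y|=b,\\0,&|y|>b.\end{cases}$$
By Lemma D.4, this is a weak instance. Since $a\ge3b$, we have $\binom a{i-1}\le\frac12\binom ai$ for $i\le b$, and so $\sum_{i<b}\binom ai\le d$. The support thus has at most $4d$ rankings. The normalizer $Z$ lies in $[2d,6d]$ and does not depend on $B$.

Item 1 always precedes each item $m\ge3$, so $J^1_{1,m}=\ln2$. For $|B|=s$, it follows that
$$J=J^1_{1,2}=2s\Phi(\mu)/Z\ge s\mu^2/Z,$$
and $J$ has the stated order.

**Second moment.** Draw $B$ and $B'$ independently and uniformly among the families of size $s$. Direct summation gives
$$\sum_{x,\ |y|\le b}\frac{P_B(x,y)P_{B'}(x,y)}{P_\emptyset(x,y)}=1+\frac{2\mu^2}Z|B\cap B'|.$$
Let $t=\lfloor Z/(40\mu^2)\rfloor$. The likelihood ratio of $\mathbb E_BP_B^{\otimes t}$ with respect to $P_\emptyset^{\otimes t}$ then has second moment at most $\mathbb Ee^{|B\cap B'|/20}$.

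The expectation of a convex function of a sum sampled without replacement is at most its value under sampling with replacement (Hoeffding, 1963, Theorem 4). Using also $s^2\le4d\ln(1/\delta)$ and $e^{1/20}-1<1/16$,
$$\mathbb Ee^{|B\cap B'|/20}\le\Big(1+\frac sd\big(e^{1/20}-1\big)\Big)^s\le\delta^{-1/4}.$$

**Conclusion.** Let $\mathcal A$ be the event that the learner returns item 1 by time $t$. The law $P_\emptyset$ is invariant under $\tau_{1,2}$, so Lemma D.3 gives $P_\emptyset[\mathcal A]\le\delta$. By the Cauchy–Schwarz inequality, some $B$ has $P_B[\mathcal A]\le\delta^{3/8}<0.43$. Other outputs have total probability at most $0.1$ under $P_B$. Hence
$$\mathbb E_{P_B}T\ge0.47(t+1)\ge\frac Z{90\mu^2}\ge\frac s{90J}.$$

Finally, apply the perturbation of Lemma D.3. The rate $J$ is continuous in the law, and the sample complexity is lower semicontinuous. For each pair, the new contexts have total probability at most $\varepsilon$, so $K\le4d+\varepsilon L/J^2$. A sufficiently small $\varepsilon$ gives all three claims. ∎

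## C.3. Proof of Theorem 5.1

In a tiered observation, two incomparable items lie in the same block, so exchanging them leaves the observation unchanged. Summing over the orbits of $\tau_{l,m}$ gives
$$J^1_{l,m}=\mathrm{JS}(P,\tau_{l,m}P).\tag{4}$$

Write $\mathrm{JS}(P,Q)=\sum_oF(P(o),Q(o))$, where
$$F(u,v)=\frac u2\ln\frac{2u}{u+v}+\frac v2\ln\frac{2v}{u+v}.$$
This function is continuous on $[0,\infty)^2$, and its mixed derivative is $-1/(2(u+v))<0$. For $u\ge u'$ and $v\ge v'$, it follows that
$$F(u,v)+F(u',v')\le F(u,v')+F(u',v).$$

Suppose that $P$ and $Q$ come from tiered instances whose consensus orders both place $i$ before $j$. By Lemma C.1, the last inequality applies on each two-element orbit of $\tau_{i,j}$. Therefore
$$\mathrm{JS}(P,Q)\le\mathrm{JS}(P,\tau_{i,j}Q).\tag{5}$$

Let $m>k+1$. Start from $Q=\tau_{k,k+1}P$, and apply first $\tau_{k,m}$ and then $\tau_{k+1,m}$. The consensus order of the three items involved changes as follows:
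$$(k+1,\,k,\,m)\ \to\ (k+1,\,m,\,k)\ \to\ (m,\,k+1,\,k).$$
Each step exchanges a pair that was ordered as under $P$, and the final law is $\tau_{k,m}P$. By (4) and (5), $J^1_{k,m}\ge J^1_{k,k+1}$.

For $k<n$, the second minimum in $\mathrm B_k(J^1)$ is therefore attained at $m=k+1$. Hence, for every $k$,
$$J_k^1=\min_{l\le\min\{k,n-1\}}J^1_{l,l+1}=D_k.$$
The remaining claims follow from Theorems 4.3 and 4.5. Indeed, $K$ is bounded for a fixed instance, and $\mathrm{kl}(1-\delta,\delta)=\ln(1/\delta)-o(1)$. ∎

# D. Auxiliary Results

**Lemma D.1** (Thresholds and Checkpoints). *For $s,t\ge1$,*
$$L(t)\le\beta(t)\le3L(t),\qquad L(st)\le\sqrt s\,L(t),\qquad\beta(st)\le\sqrt s\,\beta(t).$$
*Moreover, $\sum_re^{-\beta(t_r)}<\delta/(3n^2)$.*

*Proof.* We have $L(t)\ge\ln12>2.48$, and the first claim follows from $0\le\ln L\le L/e$. The derivatives of $\ln L$ and $\ln\beta$ with respect to $\ln t$ are
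$$\frac1{L\ln(et)}\quad\text{and}\quad\frac{1+3/L}{(L+3\ln L)\ln(et)}.$$
Both are less than $1/2$, which proves the scaling bounds.

Put $u_r=\ln(et_r)\ge1$ and $L_r=L(t_r)$. The inequality $\ln(1+1/v)\ge1/(v+1)$ gives $u_{r+1}-u_r\ge1/(L_r+1)$. Applying it again,
$$L_{r+1}-L_r=\ln\frac{u_{r+1}}{u_r}\ge\frac1{u_r(L_r+1)+1}\ge\frac1{2u_rL_r}=:h_r.$$
Since $h_r\le L_r/8$,
$$\frac1{L_r}-\frac1{L_{r+1}}\ge\frac{h_r}{L_r(L_r+h_r)}\ge\frac4{9u_rL_r^3}.$$
Summing gives $\sum_r(u_rL_r^3)^{-1}\le9/(4L_1)<1$. It remains to note that $e^{-\beta(t_r)}=\delta/(3n^2u_rL_r^3)$. ∎

**Lemma D.2** (Change of Measure; Kaufmann et al., 2016, Lemma 1, in the form of Migali et al., 2026, Lemma E.5). *Let the observations be i.i.d. with law $P$ or $Q$ on a finite set, where $P\ll Q$. Let $T$ be a stopping time that is finite almost surely under $P$. For every event $\mathcal A\subseteq\{T<\infty\}$ determined by the observations up to $T$,*
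$$\mathbb E_P[T]\,\mathrm{KL}(P\|Q)\ge\mathrm{kl}(P[\mathcal A],Q[\mathcal A])\ge P[\mathcal A]\ln\frac1{Q[\mathcal A]}-\ln2.$$

The second inequality holds because the binary entropy is at most $\ln2$.

**Lemma D.3** (Weak Instances). *Let $\rho_0(\pi)\propto2^{-\mathrm{inv}(\pi)}$. Replacing the model $\rho$ of a weak instance by $(1-\varepsilon)\rho+\varepsilon\rho_0$, with $\varepsilon\in(0,1)$, gives an instance of $\mathcal E$. On a weak instance, a $\delta$-correct learner stops with a wrong answer with probability at most $\delta$. Its sample complexity is lower semicontinuous in the law of an observation.*

*Proof.* The model $\rho_0$ has full support and strict complete consensus, and the mixture inherits both properties. The probability of a wrong answer by a fixed time is a polynomial in the law of an observation. It is less than $\delta$ for each $\varepsilon>0$, and hence at most $\delta$ at $\varepsilon=0$. Letting the time tend to infinity proves the second claim. Finally, $\mathbb ET=\sum_{t\ge0}\mathbb P[T>t]$ is a sum of nonnegative continuous functions of the law. ∎

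**Lemma D.4** (Models on Disjoint Adjacent Pairs). *Let $\rho$ be supported on the rankings obtained from the identity by reversing some of the pairs $(1,2),(3,4),\dots$. If reversing one more pair never increases the probability, then $\rho$ has weak complete consensus.*

*Proof.* Let $l<m$, $\pi(l)<\pi(m)$ and $\pi'=\pi\circ\tau_{l,m}$. There is nothing to prove if $\rho(\pi')=0$. Otherwise, $(l,m)$ is an inversion of $\pi'$, so it is one of the reversed pairs. The ranking $\pi$ restores that pair, and the hypothesis gives $\rho(\pi)\ge\rho(\pi')$. ∎
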